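# Nonnegative Sparse PCA at Fixed Rank: Faster Approximation with Conditionally Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate the nonnegative $k$-sparse principal component of an $n\times n$ positive semidefinite (PSD) matrix of fixed rank $d\ge3$, given in factored form. The algorithm of Asteris, Papailiopoulos and Dimakis reaches relative error $\epsilon$ in time $O(\epsilon^{-d}n\log n)$.

We give two randomized algorithms. Let $\gamma>0$ be any constant. Without a sparsity constraint ($k=n$), time $O(n+\epsilon^{-(d-1)/3-\gamma})$ suffices. For linear sparsity and $d\ge5$, time $O(n\log(1/\epsilon)+\epsilon^{-(d-1)/2-\gamma})$ suffices. The second bound holds for every $k$ if the error is measured against the leading eigenvalue.

Both exponents are optimal, unless CNF satisfiability with clauses of unrestricted width has a randomized algorithm exponentially faster than exhaustive search. Under that hypothesis, for $d\ge 5$, even the constraint $k=0.99n$ raises the exponent from $(d-1)/3$ to $(d-1)/2$.

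## 1. Introduction

Let $\mathbf A$ be an $n\times n$ PSD covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its nonnegative $k$-sparse principal component attains

$$\mathsf{OPT}=\max_{\mathbf x\in\mathbb S^n_k}\mathbf x^T\mathbf A\mathbf x,\qquad \mathbb S^n_k=\{\mathbf x:\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k,\ \mathbf x\ge0\}.\tag{1}$$

The problem is NP-hard even for $k=n$. Asteris et al. (2014) showed that it is tractable at low rank. They replace $\mathbf A$ by its best rank-$d$ approximation $\mathbf A_d=\mathbf V\mathbf V^T$, with $\mathbf V\in\mathbb R^{n\times d}$, and prove that the optimum $\mathsf{OPT}_d$ of the new problem satisfies

$$\mathsf{OPT}_d\ge\mathsf{OPT}-\lambda_{d+1},\qquad \mathsf{OPT}_d\ge\frac{k}{2n}\lambda_1.\tag{2}$$

They then approximate $\mathsf{OPT}_d$ by solving a rank-1 problem at each of $O(\epsilon^{-d}\log n)$ directions in $\mathbb R^d$.

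The cost of that search limits the rank and accuracy one can afford. An easy refinement, inequality (4) below, brings it down to $O(n\,\epsilon^{-(d-1)/2})$. We ask what the cost really is.

**Our Contribution.** For fixed $d$, we bound the least exponent $\alpha$ for which relative error $\epsilon$ is achievable in near-linear time plus about $\epsilon^{-\alpha}$.

| Problem | Our exponent | Conditional lower bound |
|---|---|---|
| $k=n$, $d\ge3$ | $(d-1)/3$ | $(d-1)/3$ |
| $k=\kappa n$, $d\ge5$ | $(d-1)/2$ | $(d-1)/2$ |
| $k=\kappa n$, $d\in\{3,4\}$ | $2$ | $(d-1)/2$ |

Here $\kappa\in(0,1)$ is any fixed rational. The algorithms need no hypothesis. The lower bounds assume the CNF hypothesis of Section 2.1.

**Faster than a net.** For $k=n$, the term $\epsilon^{-(d-1)/3}$ is polynomially smaller than the size of a $\sqrt\epsilon$-net of the sphere. At rank 3, the rank used in the experiments of Asteris et al. (2014), their bound $O(\epsilon^{-3}n\log n)$ becomes $O(n+\epsilon^{-2/3-\gamma})$.

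**General matrices.** Given the $d$ leading eigenpairs of any PSD matrix, the algorithms return a feasible vector of value at least $\mathsf{OPT}-\lambda_{d+1}-\epsilon\lambda_1$. This follows from (2) and $\mathbf A\succeq\mathbf A_d$.

**Sparse PCA without signs.** Running the sparse algorithm on the rows of $\mathbf V$ and $-\mathbf V$ together gives the same additive guarantee for ordinary sparse PCA.

### 1.1. Related Work

Exact algorithms at fixed rank enumerate candidate supports (Asteris et al., 2011; 2014; Del Pia, 2022). Han et al. (2026) reduce nonnegative sparse PCA to $O(n^d)$ fixed-support problems. Price et al. (2022) obtain a dependence of roughly $\epsilon^{-d/2}$ for a relaxation of a bounded-alphabet variant of sparse PCA. We know of no earlier algorithm for (1) with an exponent below $(d-1)/2$ for $k=n$, and of no matching lower bounds on the dependence on $\epsilon$.

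Running times of our additive form are known for $\epsilon$-kernels and the diameter of a point set (Arya et al., 2017a; see also Chan, 2017). Those problems concern the extreme point in each direction. Ours concerns a sum over the $k$ most extreme points. Recent conditional lower bounds for other geometric problems include those of Munteanu et al. (2026) and Saha et al. (2026).

**Techniques from earlier work.** We use cuttings (Matoušek, 1991; Chazelle, 1993). Lemma 3.2 adapts the zonotope approximation of Bourgain & Lindenstrauss (1988). Matoušek (1996) and Siegel (2023) prove sharper approximation bounds of that kind. Lemma 4.2(a) is a version for functions of results of Dudley (1974) and Arya et al. (2017b). We prove it together with part (b), which saves one dimension and is the part we need.

The lower bounds use the width reduction of Schuler (2005) and Maurey's sampling argument, as applied to Fourier expansions by Barron (1993). Klusowski & Barron (2018) relate second and third Fourier moments to approximation by rectified linear functions and their squares. The same two powers govern our reductions.

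## 2. Algorithm Overview

Let $v_1,\dots,v_n$ be the rows of $\mathbf V$, and write $z_+=\max(z,0)$. For $c\in\mathbb R^d$ define

$$F_k(c)=\max_{\mathbf x\in\mathbb S^n_k}\big((\mathbf Vc)^T\mathbf x\big)_+^2=\text{the sum of the $k$ largest numbers }(v_i\cdot c)_+^2.\tag{3}$$

As in Section 3 of Asteris et al. (2014), $\mathsf{OPT}_d=\max_{c\neq0}F_k(c)/\|c\|^2$. From any $c$ one obtains in time $O(n)$ a feasible vector of value at least $F_k(c)/\|c\|^2$. If $\mathbf x_d$ is optimal for $\mathbf A_d$ and $c$ makes an angle $\vartheta\le\pi/2$ with $\mathbf V^T\mathbf x_d$, then substituting $\mathbf x_d$ in (3) gives

$$F_k(c)/\|c\|^2\ge\cos^2\vartheta\cdot\mathsf{OPT}_d.\tag{4}$$

Put $m=d-1$. Both algorithms follow four steps.

**Step 1.** *Normalize.* Scale so that $\sum_i\|v_i\|^2=1$. Then $\lambda_1\ge1/d$.

**Step 2.** *Pass to charts.* Every direction meets one of the $2d$ facets of $[-1,1]^d$. On a facet, $c$ is determined by $y\in[-1,1]^m$, with $\|c\|^2=1+\|y\|^2$, and $\ell_i(y)=v_i\cdot c$ is affine. We write $F_k(y)$ for $F_k(c)$.

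**Step 3.** *Compress and split.* Replace the current terms by a short reweighted list, and divide the current region into smaller ones. On each of them, the terms that keep one sign add up to a polynomial. Recurse on the other terms.

**Step 4.** *Output* the vector belonging to the best direction found.

Constants may depend on $d$ and $\gamma$. The recursion has constant depth $D$ and a branching parameter $r$, which is a small power of $1/\epsilon$. The notation $\tilde O$ hides powers of $\log r$. The exponent in $r^{O(1)}$ depends on $d$ only.

We may assume that $\epsilon$ is below any given constant. It is enough to achieve additive error $\tilde O(\epsilon)$, since dividing $\epsilon$ by a logarithmic factor affects only $\gamma$.

### 2.1. Approximation Guarantees

**Theorem 1.** *Fix $d\ge3$ and $\gamma>0$, and let $k=n$. Given $\mathbf V$ and $\epsilon\in(0,\frac12)$, a randomized algorithm outputs $\mathbf x\in\mathbb S^n_n$ with $\mathbf x^T\mathbf A_d\mathbf x\ge(1-\epsilon)\mathsf{OPT}_d$, with probability at least $0.99$, in time*
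$$O\big(n+\epsilon^{-(d-1)/3-\gamma}\big).$$

**Theorem 2.** *Fix $d\ge3$ and $\gamma>0$. Given $\mathbf V$, $k\in[n]$ and $\epsilon\in(0,\frac12)$, a randomized algorithm outputs $\mathbf x\in\mathbb S^n_k$ with $\mathbf x^T\mathbf A_d\mathbf x\ge\mathsf{OPT}_d-\epsilon\lambda_1$, with probability at least $0.99$, in time*
$$O\big(n\log(1/\epsilon)+\epsilon^{-\max\{2,(d-1)/2\}-\gamma}\big).$$
*For $k=\Omega(n)$, the same time suffices for relative error $\epsilon$.*

**CNF hypothesis.** There is no $\zeta>0$ for which a bounded-error randomized algorithm decides satisfiability of CNF formulas with $N$ variables and $L$ clauses of unrestricted width in time $2^{(1-\zeta)N}L^{O(1)}$.

This is the randomized form of a hypothesis of Cygan et al. (2016). The fixed-width exponential time hypotheses were refuted in 2026, but the unrestricted-width hypothesis remains open (MIT Hardness Group, 2026).

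**Theorem 3.** *Assume the CNF hypothesis. Fix $d\ge3$, $\zeta>0$ and a rational $\kappa\in(0,1)$. No randomized algorithm, given $\mathbf V$ and $\epsilon$, finds a feasible vector of value at least $(1-\epsilon)\mathsf{OPT}_d$ with probability $2/3$*

*(a) for $k=n$, in time $O\big(n^{d-1-\zeta}+\epsilon^{-(d-1)/3+\zeta}\big)$; or*

*(b) for $k=\kappa n$, in time $O\big(n^{d-1-\zeta}+\epsilon^{-(d-1)/2+\zeta}\big)$.*

Theorems 1 and 2 count arithmetic operations, including rounding and random draws. Theorem 3 concerns the word RAM and holds for entries of $O(\log(n/\epsilon))$ bits. Our recursions have constant depth, so on such inputs numbers of that length suffice if the weights are rounded after each compression.

The lemmas below are proved in the appendices.

## 3. Proposed Scheme for $k=n$

Here $F_n(y)=\sum_i\ell_i(y)_+^2$. We approximate it by a piecewise quadratic function.

**Def. 1.** *A list $\mathcal L$ is a finite collection of pairs $(w,\ell)$, with $w>0$ and $\ell\ne0$ affine. Put $H_{\mathcal L}=\sum w\,\ell_+^2$. For a simplex $\Delta\subset\mathbb R^m$, let $\|\ell\|_\Delta$ be the Euclidean norm of the vector of values of $\ell$ at the $d$ vertices. The mass of $\mathcal L$ on $\Delta$ is $\sum w\|\ell\|_\Delta^2$.*

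On $\Delta$, the function $H_{\mathcal L}$ lies between zero and the mass.

**Lemma 3.1 (splitting).** *Let $\mathcal L$ have mass $\mu$ on $\Delta$, and let $r\ge2$ be an integer. In time $(|\mathcal L|+1)r^{O(1)}$ one can divide $\Delta$ into $O(r^m)$ simplices $\Delta'$ so that the terms changing sign on $\Delta'$ have mass $O(\mu/r^3)$ on $\Delta'$.*

The exponent $1/3$ comes from this lemma. A factor $1/r$ is gained because few terms change sign, and a factor $1/r^2$ because those terms are small.

**Lemma 3.2 (compression).** *Let $\mathcal L$ have mass $\mu$ on $\Delta$, let $s\ge2$ be an integer, and let $p\in(0,1)$. In time $O(|\mathcal L|+s^m)$ one can compute a reweighted sublist $\mathcal L'$ with $O(s^m)$ terms and the same mass such that, with probability at least $1-p$,*
$$\sup_\Delta|H_{\mathcal L}-H_{\mathcal L'}|=O\big(\mu\,s^{-2-m/2}\sqrt{\log(s/p)}\big).$$

> **Algorithm 1.** Set $r=\lceil\epsilon^{-1/(3D)}\rceil$. A node holds a simplex, a list and a quadratic polynomial $g$.
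>
> 1. Triangulate each chart into $O(1)$ roots. Give each the list of pairs $(1,\ell_i)$ and $g=0$.
> 2. At depth $j<D$, compress with $s=r^{D-j+1}$ and then split. A child keeps the terms that change sign on it. It adds $w\ell^2$ to $g$ for each term with $\ell\geq0$ on it, and drops the rest.
> 3. At each leaf, maximize $g(y)/(1+\|y\|^2)$ over the simplex to within $\epsilon$. Return the best point.

**Proof of Theorem 1.** By Lemma 3.1, depth $j$ has $O(r^{mj})$ nodes, each of mass $O(r^{-3j})$. Take $p=r^{-2mD}$, so that all compressions succeed with probability at least $0.99$.

Since $m\ge2$, a compression at depth $j$ has error $\tilde O(r^{-3j}s^{-3})=O(\epsilon)$. Splitting introduces no error. Ignoring the list at a leaf costs $O(r^{-3D})=O(\epsilon)$. Hence $|F_n-g|=O(\epsilon)$ on every leaf, and the output has value $\mathsf{OPT}_d-O(\epsilon)$. This is a relative error, because $\mathsf{OPT}_d\ge1/(2d)$ by (2).

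The initial lists cost $O(n)$. Apart from this, depth $j$ costs $O(r^{mj}\cdot r^{m(D-j)+O(1)})$. Each leaf problem is semialgebraic of constant size and is solved by bisection in time $\tilde O(1)$. The total is $O(n)+\tilde O(\epsilon^{-m/3-O(1/D)})$. Choose $D$ large in terms of $d$ and $\gamma$. ∎

## 4. Proposed Scheme for General $k$

We write a sum of the $k$ largest numbers as a minimum over a threshold (Ogryczak & Tamir, 2003). To keep the threshold positive, add $k$ copies of the constant $\epsilon/k$ to the numbers $\ell_i(y)_+^2$, and define the convex function

$$\Psi(y,\tau)=k\tau+k(\epsilon/k-\tau)_++\sum_i\big(\ell_i(y)_+^2-\tau\big)_+ .$$

For fixed $y$ it is minimized at $\tau_\star(y)$, the $k$th largest of the $n+k$ numbers, and the minimum is the sum of the $k$ largest. On the chart $\sum_i\ell_i(y)^2\le d$, so

$$F_k(y)\le\min_\tau\Psi(y,\tau)\le F_k(y)+\epsilon,\qquad \epsilon/k\le\tau_\star(y)\le d/k.\tag{5}$$

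The function $\Psi$ has $m+1$ variables, and approximating it everywhere would give the exponent $(m+1)/2$. We approximate it only near its minimizers in $\tau$.

**Def. 2.** *A box $B\subset\mathbb R^{m+1}$ is a parallelotope with one edge parallel to the $\tau$-axis, and $\lambda B$ is its concentric dilate. Local coordinates identify $B$ with $[-1,1]^{m+1}$, the last coordinate $t$ running along that edge.*

*In this section, a list consists of pairs $(w,h)$ with $w>0$ and $h=\ell(y)_+^2-\tau$, and $H_{\mathcal L}=\sum w\,h_+$. Its mass on $B$ is $\sum w\|h\|_B$, where, in local coordinates,*
$$\|h\|_B=|h(0)|+\|\nabla h(0)\|_1+\|\nabla\ell\|_2^2 .$$

In local coordinates we have

$$0\le h(z)-h(0)-\nabla h(0)\cdot z\le(\nabla\ell\cdot z)^2,\tag{6}$$

and $\nabla h$ is $2\|\nabla\ell\|_2^2$-Lipschitz. So on $2B$ both $|h|$ and the Lipschitz constant of $h$ are $O(\|h\|_B)$.

**Lemma 4.1 (sampling).** *Let $\mathcal L$ have mass $\mu$ on $B$, let $s\geq2$ be an integer, and let $p\in(0,1)$. In time $O(|\mathcal L|+s)$ one can compute a reweighted sublist $\mathcal L'$ with at most $s$ terms and the same mass such that, with probability at least $1-p$,*
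$$\sup_{2B}|H_{\mathcal L}-H_{\mathcal L'}|=O\big(\mu\sqrt{\log(s/p)/s}\big).$$

A *cell* is a polytope defined by $\tilde O(1)$ inequalities. For a convex function $\phi$ and a convex set $K$, let
$$\operatorname{gap}(\phi,K)=\sup\{\mathbb E\phi(X)-\phi(\mathbb EX)\},$$
where $X$ ranges over finitely supported random points of $K$.

**Lemma 4.2 (covering).** *Fix an integer $j\ge0$. Let $r\geq 2$ be an integer and $\delta=r^{-2}$.*

*(a) If $\phi$ is convex and 1-Lipschitz on $[-2,2]^j$, then this cube is a union of $\tilde O(r^j)$ cells on each of which $\phi$ has gap $\tilde O(\delta)$.*

*(b) Let $\psi$ be convex and 1-Lipschitz on $[-2,2]^{j+1}$. Its* valley *is the set of $(y,t)$ with $\psi(y,t)\le\min_{t'}\psi(y,t')+\delta$. Then $[-2,2]^j$ is a union of $\tilde O(r^j)$ cells $Q$ of diameter $\tilde O(1/r)$ with the following property. The part of the valley above $Q$ lies in a cell $K_Q\subseteq Q\times[-2,2]$ with $\operatorname{gap}(\psi,K_Q)=\tilde O(\delta)$.*

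*The cells can be computed with $r^{O(1)}$ operations and function evaluations.*

**Lemma 4.3 (splitting).** *Let $\mathcal L$ have mass at most $\mu$ on $B$, and let $\theta\in\mathbb R$. In local coordinates, call $(y,t)\in B$* good *if*
$$\theta t+H_{\mathcal L}(y,t)\le\theta t'+H_{\mathcal L}(y,t')+\mu/r^2\quad\text{for all }|t'|\le2 .$$
*In time $(|\mathcal L|+1)r^{O(1)}$ one can compute $\tilde O(r^m)$ boxes $B'$, with $2B'\subseteq2B$, such that:*

*(i) the terms whose $h$ vanishes somewhere on $2B'$ have mass $\tilde O(\mu/r^2)$ on $B'$;*

*(ii) for any $y$, one can select in time $r^{O(1)}$ a set of $\tilde O(1)$ of the boxes that covers all good points above $y$.*

> **Algorithm 2.** Set $r=\lceil\epsilon^{-1/(2D)}\rceil$. In each chart, the *targets* form a grid of spacing $\sqrt\epsilon$. A node holds a box, a list, some targets, and a polynomial $g$ that is a quadratic in $y$ plus a multiple of $\tau$.
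>
> 1. The roots are the boxes $[-1,1]^m\times[\tau_0,3\tau_0/2]$, where $\tau_0=(3/2)^i\epsilon/k\le d/k$ and $i\geq0$. Each gets all targets and $g=k\tau$. Its list holds the added constant, with weight $k$, and the rows with $4d\|v_i\|^2>3\tau_0/4$, with weight 1.
> 2. At depth $j<D$, sample with $s=r^{4(D-j+1)}$. Split by Lemma 4.3, with $\theta$ the coefficient of $t$ in $g$, and route the targets by (ii). A child $B'$ keeps the terms that vanish somewhere on $2B'$. It adds $w(\ell^2-\tau)$ to $g$ for each term positive on $2B'$, and drops the rest.
> 3. For a target $y$, let $\widehat F(y)$ be the least value of $g(y,\tau)$ over the leaves $B$ that it reaches and the points $(y,\tau)\in B$. Return the target that maximizes $\widehat F(y)/(1+\|y\|^2)$.

**Proof of Theorem 2.** *Roots.* On the double of a root, $\tau\ge3\tau_0/4$ and $\ell_i^2\le4d\|v_i\|^2$. So the omitted rows contribute nothing, and $\Psi=g+H_{\mathcal L}$ there. Each retained row has $\|h\|_B=O(\|v_i\|^2)$, and the added constant has mass $O(k\tau_0)=O(1)$. Thus each root has mass $O(1)$.

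*Errors.* By Lemma 4.3, depth $j$ has $\tilde O(r^{mj})$ nodes. Their masses are at most some $\mu_j=\tilde O(r^{-2j})$. We choose $\mu_j\ge r^{-2j}$ and use it as the parameter $\mu$ of that lemma.

Splitting introduces no error. Indeed, $\tau>0$ on every doubled box, so $h>0$ implies $h=\ell^2-\tau$. With $p=r^{-2mD}$, all sampling steps succeed with probability at least $0.99$, and each has error $\tilde O(r^{-2D-2})$. For small $\epsilon$, every node therefore satisfies

$$|\Psi-g-H_{\mathcal L}|\le r^{-2D}/2\quad\text{on }2B.\tag{7}$$

*Correctness.* Fix a target $y$. By (5), some root contains $(y,\tau_\star(y))$. Suppose that a node at depth $j<D$ contains this point and holds $y$. By (7) and $r^{-2D}\le\mu_j/r^2$, the point is good. Hence $y$ is passed to a child that contains the point, and eventually to such a leaf.

At every leaf $|\Psi-g|=\tilde O(\epsilon)$, because the mass is $\tilde O(\epsilon)$. With (5), this gives $|\widehat F(y)-F_k(y)|=\tilde O(\epsilon)$. By (4), some target has value at least $\mathsf{OPT}_d-O(\epsilon)$. The additive guarantee follows, and (2) gives the relative one.

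*Time.* The initial lists cost $O(n\log(1/\epsilon))$. The lists at depth $j$ cost $\tilde O(r^{mj+4(D-j)+O(1)})$. Each of the $O(\epsilon^{-m/2})$ targets visits $\tilde O(1)$ nodes, at cost $r^{O(1)}$ each. The total is
$$O(n\log(1/\epsilon))+\tilde O\big(\epsilon^{-\max\{2,m/2\}-O(1/D)}\big).$$
Choose $D$ large. ∎

## 5. Optimality of the Exponents

We first turn satisfiability into the minimization of a trigonometric polynomial with few terms. Fix $\gamma>0$ and assume $L\ge2$. Call a quantity *small* if it is at most $2^{O(\gamma N)}L^{O(1)}$. The constant in $O(\gamma N)$ depends only on $m$, while the exponent of $L$ may depend on $\gamma$. Consider functions

$$P(y)=\frac1J\sum_{j=1}^Ja_j\cos(\xi_j\cdot y+\theta_j),\qquad|a_j|\le R,\quad\|\xi_j\|\le\omega,\tag{8}$$

with $R\ge1$ and $\omega\ge2$. Call $P$ *low* if $P(y)\le1/4$ for some $y\in[0,1]^m$. Call it *high* if $P\ge3/4$ on all of $\mathbb R^m$.

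**Lemma 5.1.** *From a CNF formula, a randomized algorithm computes in small time $L^{O(1)}$ functions of the form (8), with $R$, $J$ and $\omega2^{-N/m}$ small. With probability at least $0.99$, one of them is low if the formula is satisfiable, and all are high otherwise.*

**Lemma 5.2.** *Given $P$ as in (8), one can construct $\mathbf V\in\mathbb R^{n\times d}$ with $n=O(JR\omega)$ and a threshold $\Lambda>0$ such that $\mathsf{OPT}_d\le\Lambda$ if $P$ is high, and $\mathsf{OPT}_d\ge(1+\eta)\Lambda$ if $P$ is low. This is possible*

*(a) for $k=n$, with $\eta=\Omega(R^{-3}\omega^{-3})$;*

*(b) for $k=\kappa n$, with $\eta=\Omega(R^{-1}\omega^{-2})$, for any fixed rational $\kappa\in(0,1)$.*

*The entries can be computed to precision $n^{-O(1)}$ in near-linear time.*

**Proof of Theorem 3.** We may assume $\zeta<1/2$ and $\eta\le1$. Apply both lemmas and set $\epsilon=\eta/10$. Scale so that $\Lambda=1$, and round $\mathbf V$ to $O(\log(n/\epsilon))$ bits. The quantity $\sqrt{\mathsf{OPT}_d}$ changes by at most the Frobenius norm of the rounding error, so we can ensure that $\mathsf{OPT}_d$ changes by at most $\eta/10$.

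Run the supposed algorithm a constant number of times on each instance. Accept if some output has value above $1+\eta/2$. This decides satisfiability with bounded error.

Up to small factors, $n$ is at most $2^{N/m}$, and $1/\epsilon$ is at most $2^{3N/m}$ in case (a) and $2^{2N/m}$ in case (b). Since $m\ge2$, the total time, construction included, is $2^{(1-\zeta/m+O(\gamma))N}L^{O(1)}$. For small enough $\gamma$ this contradicts the hypothesis. ∎

## 6. Conclusions

Under the CNF hypothesis, the accuracy exponent at fixed rank $d$ is $(d-1)/3$ for nonnegative PCA when $d\geq3$. It is $(d-1)/2$ for nonnegative sparse PCA at any fixed rational density in $(0,1)$ when $d\ge5$.

Two cases remain open: the sparse exponent for $d\in\{3,4\}$, and relative error in the same time for $k=o(n)$. Our constants grow quickly with $d$ and $1/\gamma$, and we make no claim about practical speed.

## A. Splitting and Compression on Simplices

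### A.1. Proof of Lemma 3.1

We use the weighted cutting theorem (Matoušek, 1991; Chazelle, 1993). Given $M$ weighted hyperplanes in $\mathbb R^m$, one can compute in time $Mr^{O(1)}$ a subdivision into $O(r^m)$ possibly unbounded simplices, such that the hyperplanes meeting the interior of any one of them carry at most a $1/r$ fraction of the total weight.

Give the zero set of each nonconstant $\ell$ the weight $w\|\ell\|_\Delta^2/\mu$. Let $b_1,\dots,b_d$ be the barycentric coordinates of $\Delta$. Add the hyperplanes $b_j=i/r$, for $j\in[d]$ and $i\in[r]$, each with weight $1/(dr)$. The total weight is at most 2. Take a cutting, intersect it with $\Delta$, and triangulate each full-dimensional piece into $O(1)$ simplices.

The interior of a resulting simplex $\Delta'$ meets weight at most $2/r$. It therefore meets at most $2d$ of the added hyperplanes, and each $b_j$ varies by at most $(2d+1)/r$ on $\Delta'$. So every $\ell$ varies by $O(\|\ell\|_\Delta/r)$ on $\Delta'$.

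If $\ell$ changes sign on $\Delta'$, this gives $\|\ell\|_{\Delta'}^2=O(\|\ell\|_\Delta^2/r^2)$. The terms that change sign also satisfy $\sum w\|\ell\|_\Delta^2\le2\mu/r$. Their mass on $\Delta'$ is thus $O(\mu/r^3)$. ∎

### A.2. Proof of Lemma 3.2

*Grouping.* Scale the vector of vertex values of each $\ell$ to have maximum norm 1, and call the scaled function $\bar\ell$. The scaled vectors lie on the boundary of $[-1,1]^d$. A grid of side $1/s$ sorts them into $O(s^m)$ buckets. Two scaled functions in one bucket differ by at most $1/s$ on $\Delta$.

Keep unchanged every term of mass at least $\mu s^{-m}$. Within each bucket, pack the other terms greedily into groups of mass at most $2\mu s^{-m}$, all but one of which have mass at least $\mu s^{-m}$. There are $O(s^m)$ groups.

*Rounding.* Treat the groups independently. Insert the terms of a group one at a time, keeping the polynomials $\ell^2$ of the surviving terms linearly independent.

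If an insertion creates a dependence $\sum u_i\ell_i^2=0$, it is unique up to scale and has coefficients of both signs. Move the weights along $u$ or $-u$ until one of them vanishes, choosing the direction at random so that the expected move is zero. This restores independence in $O(1)$ operations.

At most $d(d+1)/2$ terms survive in each group. Every weight is preserved in expectation. The polynomial $\sum w\ell^2$ of the group is preserved exactly, and so is its mass.

*Error.* Fix $y\in\Delta$. If the values $\ell(y)$ in a group are all nonnegative or all nonpositive, the contribution of the group to $H_{\mathcal L}(y)$ is unchanged. Otherwise $|\bar\ell(y)|\le1/s$ throughout the group, and its contribution lies in $[0,2\mu s^{-m-2}]$ both before and after rounding.

The errors of the groups are independent and have mean zero. By Hoeffding's inequality, their sum is $O(\mu s^{-2-m/2}\sqrt{\log(2/p')})$ with probability at least $1-p'$.

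Both $H_{\mathcal L}$ and $H_{\mathcal L'}$ are $2\mu$-Lipschitz on $\Delta$ in barycentric coordinates. A union bound over a net of mesh $s^{-2-m/2}$, which has $s^{O(1)}$ points, completes the proof. ∎

## B. Following the Threshold

### B.1. Proof of Lemma 4.1

Draw $s$ terms independently, with probabilities proportional to their masses, and reweight each draw to have mass $\mu/s$. At a fixed point of $2B$, the value of $H_{\mathcal L'}$ is an unbiased estimate of $H_{\mathcal L}$, and each of its summands lies in $[0,O(\mu/s)]$. Both functions are $O(\mu)$-Lipschitz in local coordinates. Apply Hoeffding's inequality on a net of mesh $1/s$. ∎

### B.2. Proof of Lemma 4.2

We use three properties of the gap. The first two follow directly from its definition.

* **(G1)** If $\phi$ is a sum of convex functions, the gap of each summand is at most that of $\phi$.
* **(G2)** If $\phi$ is within $e$ of an affine function on $K$, then $\operatorname{gap}(\phi,K)\le2e$.
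* **(G3)** If $\operatorname{gap}(\phi,K)\le e$ on a full-dimensional cell $K$, then an affine function within $O(e)$ of $\phi$ on $K$ can be computed from values of $\phi$ accurate to $e$.

For (G3), the concave envelope $\hat\phi$ of $\phi$ on $K$ satisfies $\hat\phi-e\le\phi$. By separation, some affine function lies between these two, and it is within $e$ of $\phi$. To compute one, interpolate $\phi$ on a simplex of largest volume spanned by vertices of $K$. Points of $K$ have barycentric coordinates in $[-1,1]$ with respect to this simplex, so the error is $O(e)$.

We now prove (a) and (b) together by induction on $j$. Part (a) is trivial for $j=0$. In a finite cover of a cube by cells, the lower-dimensional cells can be discarded.

**Part (a) for $j$ implies part (b) for $j$.** Let $\Sigma$ consist of $0$ and the numbers $\pm2^{-i}$ with $0\le i\le\lceil\log_2(1/\delta)\rceil$. For $s\in\Sigma$ put

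$$\phi_s(y)=\min_{|t|\le2}\{\psi(y,t)-st\}.$$

These functions are convex and 1-Lipschitz. Apply (a) to $\|y\|^2+\sum_s\phi_s$, divided by an $\tilde O(1)$ bound on its Lipschitz constant.

Let $Q$ be one of the resulting cells. By (G1), $\|y\|^2$ has gap $\tilde O(\delta)$ on $Q$, so $Q$ has diameter $\tilde O(1/r)$. By (G1) and (G3), we obtain affine functions $a_s$ with $|\phi_s-a_s|\le e$ on $Q$, where $\delta\le e=\tilde O(\delta)$. Define the cell

$$K_Q=\{(y,t)\in Q\times[-2,2]:\ a_s(y)+st\le a_0(y)+3e\ \text{ for all }s\in\Sigma\}.$$

A point of the valley above $Q$ lies in $K_Q$, because
$$a_s(y)+st\le\psi(y,t)+e\le\phi_0(y)+\delta+e\le a_0(y)+3e.$$

Conversely, fix $(y,t)\in K_Q$. Then

$$\phi_s(y)+st-\phi_0(y)\le5e\quad\text{for all }s\in\Sigma.\tag{9}$$

Let $u(\cdot)=\psi(y,\cdot)-\phi_0(y)\ge0$, and let $t_0$ be a zero of $u$. We claim that $u(t)\le10e$. By symmetry assume $t>t_0$, and let $\sigma\in[0,1]$ be the left derivative of $u$ at $t$.

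If $\sigma\le\delta$, then $u(t)\le4\delta$. Otherwise choose $s\in\Sigma$ with $s\le\sigma\le2s$. The function $t'\mapsto u(t')-st'$ is nondecreasing to the right of $t$, so it has a minimizer $t_s\le t$. By convexity and (9),

$$u(t)\le u(t_s)+\sigma(t-t_s)\le2\big[u(t_s)+s(t-t_s)\big]=2\big[\phi_s(y)+st-\phi_0(y)\big]\le10e.$$

Thus $|\psi-a_0|\le11e$ on $K_Q$, and (G2) gives (b).

**Part (b) for $j$ implies part (a) for $j+1$.** Let $\phi$ be convex and 1-Lipschitz on $[-2,2]^{j+1}$. For $\sigma\in r^{-1}\mathbb Z\cap[-5,5]$, the function
$$\psi_\sigma(y,t)=\big(\phi(y,t)+t^2-\sigma t\big)/10$$
is convex and 1-Lipschitz.

Given $(y,t)$, take a subgradient $q\in[-1,1]$ of $\phi(y,\cdot)$ at $t$, and choose $\sigma$ within $1/r$ of $q+2t$. For all $t'$,
$$10\big(\psi_\sigma(y,t')-\psi_\sigma(y,t)\big)\ge(q+2t-\sigma)(t'-t)+(t'-t)^2\ge-\delta/4 .$$

So the $O(r)$ valleys of the functions $\psi_\sigma$ cover the cube. By (b), each valley is covered by $\tilde O(r^j)$ cells. By (G1), $\phi$ has gap $\tilde O(\delta)$ on each of them.

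**Cost.** The construction uses function values only through (G3), so accuracy $r^{-O(1)}$ suffices. The one-dimensional minimizations are nested to depth at most $j+1$, and each can be done by grid search. The total cost is $r^{O(1)}$. ∎

### B.3. From cells to boxes

**Lemma B.1.** *Let $K\subseteq[-1,1]^d$ be a cell and $K^+=K+[-\delta,\delta]^d$. In time $\tilde O(1)$ one can cover $K$ by $\tilde O(1)$ boxes $B'$ with $4B'\subseteq K^+$.*

*Proof.* The dimension is fixed, so $K^+$ has $\tilde O(1)$ facets. Write $K^+=\{z:\sigma_i(z)\ge0\text{ for all }i\}$, where $\sigma_i$ is the signed distance to the $i$th facet hyperplane in the maximum norm. On $K$, every $\sigma_i$ is at least $\delta$.

Cut the polytope $\{z:\sigma_i(z)\ge\delta/2\text{ for all }i\}$ by the hyperplanes $\sigma_i=2^l\delta$, for $l\ge0$. This gives $\tilde O(1)$ full-dimensional pieces $C$ that cover $K$. On each piece, $\max\sigma_i\le2\min\sigma_i$ for all $i$. Hence $C+(C-C)\subseteq K^+$.

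By John's theorem, $C-C$ is approximated by an ellipsoid within a constant factor. Choose a basis that is orthogonal for this ellipsoid and contains the direction of the last coordinate. This yields a centered box $B_0$ with $B_0\subseteq C-C\subseteq O(1)B_0$.

Tile space by translates of $B_0/8$. Only $O(1)$ tiles meet $C$. Choose a point $z\in C$ in each of them, and take $B'=z+B_0/4$. These boxes cover $C$, and $4B'=z+B_0\subseteq K^+$. ∎

### B.4. Proof of Lemma 4.3

Work in the local coordinates of $B$. The function $H=H_{\mathcal L}$ is convex, and it is $C\mu$-Lipschitz on $2B$ for a constant $C$. If $|\theta|>(C+1)\mu$, moving $t$ by 1 shows that no point is good, and we return no boxes.

Otherwise $\psi=(\theta t+H)/((2C+1)\mu)$ is convex and 1-Lipschitz, and all good points lie in its valley. Apply Lemma 4.2(b) with $j=m$. Then apply Lemma B.1 to each nonempty $K=K_Q\cap[-1,1]^d$. This gives $\tilde O(r^m)$ boxes with $4B'\subseteq K^+\subseteq2B$. For (ii), find one cell $Q$ containing $y$ and select its boxes.

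It remains to prove (i). Since $\psi$ is Lipschitz, passing from $K$ to $K^+$ increases its gap by $O(\delta)$. Hence

$$\operatorname{gap}(H,4B')=\tilde O(\mu\delta).\tag{10}$$

Now use the local coordinates of $B'$. For a term $(w,h)$, put $b=h(0)$, $q=\nabla h(0)$ and $a=\|\nabla\ell\|_2^2$. In the coordinates of $B$, the projection of $B'$ to $y$-space has diameter $\tilde O(1/r)$. So the gradient of each $\ell$ has shrunk by that factor, and

$$\sum wa=\tilde O(\mu\delta).\tag{11}$$

Let $X$ be uniform on $\{-4,4\}^d$, and put $G_h=\mathbb E\,h(X)_+-h(0)_+$. Each $G_h$ is nonnegative by convexity, and $\sum wG_h=\tilde O(\mu\delta)$ by (10). By (6),
$$G_h\ge\mathbb E(b+q\cdot X)_+-b_+=\mathbb E(q\cdot X-|b|)_+\ge2^{-d}\big(4\|q\|_1-|b|\big).$$

If $h$ vanishes somewhere on $2B'$, then (6) also gives $|b|\le2\|q\|_1+4da$. Together, these inequalities give $2\|q\|_1\le2^dG_h+4da$. Therefore $\|h\|_{B'}=O(G_h+a)$. Summing with the weights and using (11) proves (i). ∎

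## C. Hardness Reductions

### C.1. Proof of Lemma 5.1

*Encoding.* Put $b=\lceil1/\gamma\rceil$, $q=2^{b+1}$ and $M=\lceil N/(mb)\rceil$. Divide the variables into blocks of at most $b$ bits, indexed by $(i,j)\in[m]\times[M]$. Encode an assignment with block values $a_{ij}\in\{0,\dots,2^b-1\}$ by the point
$$y_i=\sum_{j=1}^M2a_{ij}q^{-j}\in[0,1].$$
Modulo 1, the number $q^{j-1}y_i$ then lies in $I_a=[2a/q,(2a+1)/q]$, where $a=a_{ij}$.

The larger arcs $I'_a=[(2a-\frac12)/q,(2a+\frac32)/q)$ partition the circle. Decode an arbitrary $y\in\mathbb R^m$ by giving block $(i,j)$ the value $a$ for which $q^{j-1}y_i\in I'_a$ modulo 1.

For each of the $2b$ literals on a block, fix a continuous, piecewise linear, 1-periodic function $\chi$ with values in $[0,1]$. It equals 0 on $I_a$ if $a$ satisfies the literal, and 1 on $I'_a$ otherwise. Such a function exists because the two sets are at positive distance. Its Fourier coefficients decay quadratically. Let $C_b\ge2$ bound their absolute sum for all $2b$ functions, and choose $\beta>0$ with $C_b^\beta\le2^\gamma$.

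*Width reduction.* Following Schuler (2005), branch on any clause with more than $\lceil\beta N\rceil$ literals. Either shorten it to its first $\lceil\beta N\rceil$ literals, or set those literals to false and simplify. A path has at most $L$ steps of the first kind and $1/\beta$ of the second. We obtain $L^{O(1)}$ formulas of width at most $\lceil\beta N\rceil$. One of them is satisfiable exactly when the input is.

*Penalty.* For each of these formulas define
$$P_0(y)=\sum_{\text{clauses}}\ \prod_{\text{literals}}\chi(q^{j-1}y_i),$$
where $\chi$ and $(i,j)$ belong to the literal. The function $P_0$ vanishes at the encoding of a satisfying assignment. If the formula is unsatisfiable, the decoding of any $y$ violates some clause, so $P_0(y)\ge1$.

Truncate each Fourier series at frequency $O(NL)$, so that its uniform error is at most $1/(100NL)$. The resulting function $P_1$ is within $1/50$ of $P_0$.

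Expand the products in $P_1$ without collecting terms, and take real parts. This writes $P_1$ as a sum of cosines. Their absolute coefficients add up to at most $R=LC_b^{\lceil\beta N\rceil}$, which is small. Their frequencies lie in $2\pi\mathbb Z^m$ and have norm at most $\omega=O(N^2Lq^M)$, which is $2^{N/m}$ times a small factor.

*Sampling.* Draw $J$ of the cosines, with probabilities proportional to their absolute coefficients. This does not require writing out the expansion: choose a clause with the appropriate probability, and then one frequency independently from each factor. The resulting unbiased estimate $P$ has the form (8).

Both $P$ and $P_1$ are periodic and $R\omega$-Lipschitz. By Hoeffding's inequality on a net of $[0,1]^m$, a value $J=O(R^2\log(R\omega L))$ ensures $\sup|P-P_1|\le1/8$ for all the formulas at once, with probability at least $0.99$. Then $\sup|P-P_0|\le1/4$, which proves the lemma. ∎

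### C.2. Proof of Lemma 5.2(a)

Write $c=(c_0,y)$, and write $\xi_j=\|\xi_j\|e_j$ with $\|e_j\|=1$. Put $p_j(s)=\cos(\|\xi_j\|s+\theta_j)$, $S=2\sqrt m$ and $h=1/(24R\omega)$.

*Splines.* The quadratic B-spline
$$\mathcal B(s)=\tfrac12\sum_{i=0}^3(-1)^i\tbinom3i\big(s+\tfrac32-i\big)_+^2$$
is nonnegative and supported on $[-\frac32,\frac32]$, and its integer translates sum to 1. Hence $\tilde p_j(s)=\sum_{l\in\mathbb Z}p_j(lh)\,\mathcal B(s/h-l)$ is within $\frac32h\omega=1/(16R)$ of $p_j$.

On $[-S,S]$, the function $\tilde p_j$ is a quadratic polynomial with coefficients $O(h^{-2})$, plus $O(1/h)$ terms $\beta(s-u)_+^2$ with $|u|\le S$. Each $\beta$ is a third difference of $p_j$ divided by $2h^2$, so $|\beta|\le\omega^3h/2$.

Substitute $s=e_j\cdot y$, combine the terms as in (8), and homogenize. We obtain
$$G(c)=Q(c)+\sum_l\beta_l(u_l\cdot c)_+^2,\qquad\|Q\|+\sum_l|\beta_l|\,\|u_l\|^2\le W=O(R^3\omega^3).$$
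Here $Q$ is a quadratic form, there are $O(JR\omega)$ terms, and

$$\big|G(1,y)-\big(\tfrac12-P(y)\big)\big|\le\tfrac1{16}\quad\text{for }y\in[-1,2]^m.\tag{12}$$

*Other directions.* The function $\pi(c)=\sum_{i=1}^m\big[(y_i-c_0)_+^2+(-y_i)_+^2\big]$ vanishes exactly on the cone over $\{1\}\times[0,1]^m$. By compactness, there is a constant $\nu>0$ such that $\pi(c)\ge\nu\|c\|^2$ outside the cone over $\{1\}\times[-1,2]^m$. Put $G'=G-(W/\nu)\pi$.

If $P$ is high, then $G'\le0$ everywhere. This follows from (12) inside the larger cone, and from $G\le W\|c\|^2$ outside it. If $P$ is low, then $G'(1,y)\ge3/16$ at a point with $\|(1,y)\|^2\le d$.

*Rows.* Remove the negative coefficients of $G'$ using $-z_+^2=(-z)_+^2-z^2$. This gives $G'=Q'+\sum_l(v_l\cdot c)_+^2$ with $\|Q'\|=O(W)$.

Choose $\Lambda=\Theta(W)$ with $\Lambda\ge2\|Q'\|$. The form $\Lambda\|c\|^2+Q'(c)$ is a sum of $d$ squares, and each square is $(z\cdot c)^2=(z\cdot c)_+^2+(-z\cdot c)_+^2$. Take the vectors $v_l$ and these $2d$ vectors $\pm z$ as the rows of $\mathbf V$. Then $F_n(c)=\Lambda\|c\|^2+G'(c)$.

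So $\mathsf{OPT}_d\le\Lambda$ if $P$ is high, and $\mathsf{OPT}_d\ge\Lambda+3/(16d)$ if $P$ is low. ∎

### C.3. Proof of Lemma 5.2(b)

Keep the notation of C.2 and put $\Gamma=R\omega^2$.

*Tangents.* The function $f_j(s)=(\Gamma s^2-a_jp_j(s))/J$ has second derivative in $[\Gamma/J,3\Gamma/J]$. Let $\hat f_j$ be the maximum of its tangents at the multiples of $h$ in $[-S-h,S+h]$. Then $\hat f_j\le f_j$ everywhere, and $f_j-\hat f_j\le3\Gamma h^2/(2J)\le1/(16J)$ on $[-S,S]$.

The function $\hat f_j$ is an affine function with coefficients $O(\Gamma/J)$, plus $\Theta(1/h)$ terms $\beta|s-u|$ with $0<\beta=O(\Gamma h/J)$ and $u=O(1)$. Substitute $s=e_j\cdot y$, collect the absolute values over all $j$, and homogenize. This gives
$$Z(c)=\sum_{l=1}^T|u_l\cdot c|,\qquad T=\Theta(J/h),\qquad\|u_l\|=O(\Gamma/T).$$
Collecting the polynomial parts gives a quadratic form $Q$, with $\|Q\|=O(\Gamma)$, such that

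$$\begin{aligned}Z(1,y)-Q(1,y)&\le\tfrac12-P(y)&&\text{for all }y\in\mathbb R^m,\\ Z(1,y)-Q(1,y)&\ge\tfrac12-P(y)-\tfrac1{16}&&\text{for }y\in[0,1]^m.\end{aligned}\tag{13}$$

*Rows.* Choose $n=\Theta(T)$ so that $k=\kappa n$ is an integer with $T\le k\le n-T$. Put $\alpha=\Gamma/k$. Take $2T$ rows representing the linear forms $\alpha c_0\pm u_l\cdot c$, and $n-2T$ rows representing $\alpha c_0$.

For any $c$, the $k$ largest values are the $T$ numbers $\alpha c_0+|u_l\cdot c|$ and $k-T$ copies of $\alpha c_0$. Hence $F_k(c)\le F_k(-c)$ when $c_0<0$. When $c_0\ge0$,
$$F_k(c)=k\alpha^2c_0^2+2\alpha c_0Z(c)+U(c),\qquad U(c)=\sum_l(u_l\cdot c)^2 .$$

*Normalization.* Define the quadratic form
$$E(c)=k\alpha^2c_0^2+2\alpha Q(c)+U(c)+\frac{\alpha}{8d}\|c\|^2 .$$

From (13), $Z\geq0$ and $|P|\le R$, we get $Q(c)\ge-(R+\frac12)c_0^2$. Also $k\alpha^2=\alpha\Gamma\ge4R\alpha$, and $\|U\|=O(\Gamma^2/T)=O(\alpha\Gamma)$. Therefore
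$$\frac{\alpha}{8d}\|c\|^2\le E(c)\le O(\alpha\Gamma)\|c\|^2 .$$

Multiply the matrix of rows on the right by $E^{-1/2}$. The resulting instance has $\mathsf{OPT}_d=\max_{c\ne0}F_k(c)/E(c)$, with $F_k$ as above. By homogeneity and continuity, this equals the supremum over points $c=(1,y)$. At such a point,
$$F_k(c)-E(c)=2\alpha\big(Z(c)-Q(c)\big)-\frac{\alpha}{8d}\|c\|^2 .$$

If $P$ is high, this difference is negative by (13), so $\mathsf{OPT}_d\le1$. If $P$ is low, it is at least $\frac38\alpha-\frac18\alpha=\frac14\alpha$ at some $y\in[0,1]^m$, where $E(c)=O(\alpha\Gamma)$. Then $\mathsf{OPT}_d\ge1+\Omega(1/\Gamma)$. This proves (b) with $\Lambda=1$. ∎
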